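\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{When Does Successive Substitution Solve the CGMT Fixed-Point Equations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For regularized $M$-estimation with a Gaussian design, the Convex Gaussian
Min--max Theorem (CGMT) leads to a fixed-point system of message-passing
form, and iterating such systems has been proposed as a way to design
algorithms. We determine when this works, at large finite dimension and over
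an unlimited number of iterations, for separable convex losses and
regularizers that need not be smooth or strongly convex. On a ball of radius
proportional to $\sqrt n$ around the solution, the nonlinear iteration obeys
the Cayley--Hamilton identity of an explicit $2\times2$ matrix, up to a
geometrically decaying error. This matrix is the Jacobian of the scalar CGMT
equations. If it is stable, the iteration converges to the exact estimator,
and we find the sharp rate. If it is unstable, almost every orbit leaves the
ball. In both cases an occasional three-term extrapolation gives geometric
convergence. For the squared loss, the plain iteration converges locally for
every regularizer when $m/n\ge1$, and globally for every regularizer exactly
when $m/n\ge3+2\sqrt2$. For the Huber loss it can fail at arbitrarily large
$m/n$.
\end{abstract}

\section{Introduction}
A basic task in high-dimensional inference is to estimate $x_0\in\R^n$ from
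$y=Ax_0+w\in\R^m$ when $m$ and $n$ are comparable. A standard estimator is
\begin{equation}\label{eq:problem}
 \hat x\in\argmin_{x\in\R^n}\;L(y-Ax)+\lambda F(x),
\end{equation}
with separable convex $L$ and $F$. For Gaussian $A$, its error is described
by a few scalar equations. These can be reached through the CGMT \cite{TAH},
or through the state evolution of approximate message passing (AMP)
\cite{DMM,BM11} and its generalization GAMP \cite{Rangan}.

Malik and Hassibi \cite{MH} recently connected the two routes. Assuming that
the primary and auxiliary problems of the CGMT share a solution, they obtain
\begin{equation}\label{eq:fp}
\begin{aligned}
 u&=g_{\rm out}(y-Ax+\kappa u,\kappa),\\
 x&=\eta(x+A^\top u/\mu;\lambda/\mu).
\end{aligned}
\end{equation}
Here $g_{\rm out}$ and $\eta$ are proximal-type maps, and the scalar CGMT
saddle fixes the limits of $\kappa$ and $\mu$. They pass from fixed points to
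AMP by successive substitution, and suggest the same route to new algorithms;
see also \cite{Robust}. Substitution in \eqref{eq:fp} is the recursion
\begin{equation}\label{eq:iter}
\begin{aligned}
 u^{t+1}&=g_{\rm out}(y-Ax^t+\kappa_t u^t,\kappa_t),\\
 x^{t+1}&=\eta(x^t+A^\top u^{t+1}/\mu_t;\lambda/\mu_t),
\end{aligned}
\end{equation}
with $(\kappa_t,\mu_t)$ at or near the CGMT values.

The system \eqref{eq:fp} is equivalent to the optimality conditions of
\eqref{eq:problem} for \emph{every} $\kappa,\mu>0$. Any algorithmic merit of
the CGMT values must therefore lie in the dynamics. This raises our question:
with these values, does \eqref{eq:iter} converge to the estimator, and can the
answer be read from the scalar problem?

State evolution seems to say that it does converge. Started from a solution of
the auxiliary problem, \eqref{eq:iter} is a stationary AMP recursion, and such
recursions approach a fixed point when $n\to\infty$ before $t\to\infty$
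\cite{Bolthausen,DM16}. The same order of limits is used for the LASSO in
\cite{BM12}. It cannot detect an instability that takes $\log n$ steps to
appear. Li and Wei \cite{LW} follow two adaptively tuned AMP recursions, for
sparse and Huber regression, over $n/\log^4n$ steps. At fixed dimension,
Rangan et al.\ \cite{RSFS} relate GAMP to the Arrow--Hurwicz method and give
sufficient conditions for local stability with damping and smooth strictly
convex costs. Ma et al.\ \cite{Ma} prove local stability of a LASSO variant
with a parameter that depends on the largest singular value of $A$. Celentano,
Fan and Mei \cite{CFM} prove stability and convergence results for AMP in
$\mathbb Z_2$ synchronization. To our knowledge, no sharp criterion is
available for the general problem \eqref{eq:problem}.

\subsection{Contributions}
\begin{enumerate}
\item We show that differences of orbits of \eqref{eq:iter} obey a scalar
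three-term recurrence up to a decaying error (Theorem~\ref{thm:CH}). This holds
simultaneously for all starting points in a ball of radius
$\varepsilon\sqrt n$, across the kinks of the proximal maps. The matching
assumption of \cite{MH} is not used.
\item We deduce a sharp convergence criterion and the exact worst-case rate
(Theorem~\ref{thm:dich}), and a correction that converges on both sides of the
threshold (Theorem~\ref{thm:repair}).
\item For the squared loss we give conditions on $m/n$ alone that cover all
regularizers and signals (Theorem~\ref{thm:ls}). We also exhibit unstable
LASSO and Huber problems.
\end{enumerate}
The proof uses Bolthausen's conditioning \cite{Bolthausen}. As in
\cite{Celentano}, we condition on an AMP run in order to study a whole
neighborhood of its endpoint. We then show that the remaining randomness
damps every perturbation and asymptotically returns nothing to the revealed
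directions or to small sets of coordinates.

\subsection{Organization}
Section~\ref{sec:setup} gives the model and the scalar quantities.
Section~\ref{sec:main} states the general results, and Section~\ref{sec:ls}
specializes them. The proofs are in the appendices.

\section{Notation and Problem Setup}\label{sec:setup}
\subsection{Notation}
Norms are Euclidean or operator norms, and $Z$ is a standard normal variable
independent of the signal and noise. ``With high probability'' (w.h.p.) means
with probability tending to one as $n\to\infty$. Constants $C$ may change from
line to line and never depend on $n$. For $i\in\{1,2\}$ we put $i'=3-i$.

\subsection{Problem Setup}
Let $m/n\to\delta\in(0,\infty)$, and let $A$ have i.i.d.\ $\mathcal N(0,1/m)$
entries. The entries of $x_0$ and $w$ are i.i.d.\ copies of square-integrable
variables $X_0$ and $W$, and $A,x_0,w$ are independent. Put
$\sigma_w^2=\E W^2$. The functions $L$ and $F$ are coordinate sums of proper
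closed convex functions $\ell$ and $f$, and
\[
 \eta(v;\theta)=\prox_{\theta f}(v),\quad
 g_{\rm out}(a,\kappa)=\frac{a-\prox_{\kappa\ell}(a)}{\kappa}.
\]
Write $s=(x,u)$. The solutions of \eqref{eq:fp} are the zeros of the maximal
monotone operator
\[
 \mathcal A(s)=(\lambda\partial F(x)-A^\top u)\times(\partial L^*(u)+Ax-y).
\]
We set $\res(s)=\operatorname{dist}(0,\mathcal A(s))$.

\subsection{CGMT Analysis}
Let $\E_1=\delta^{-1}\E$ and $\E_2=\E$, and define
\begin{align*}
 \varphi_1(\zeta)&=\eta(X_0+\zeta/\mu;\lambda/\mu)-X_0,\\
 \varphi_2(\zeta)&=g_{\rm out}(W+\zeta,\kappa).
\end{align*}
The normalized outputs and the slopes of the two channels are
\begin{align*}
 V_1&=\varphi_1(\beta Z)/\sigma,& D_1&=\varphi_1'(\beta Z)\in[0,1/\mu],\\
 V_2&=\varphi_2(\sigma Z)/\beta,& D_2&=\varphi_2'(\sigma Z)\in[0,1/\kappa].
\end{align*}
At an interior saddle, the scalar CGMT equations \cite{TAH,MH} read
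\begin{equation}\label{eq:scalar}
 \E_1V_1^2=\E_2V_2^2=1,\quad \E_1D_1=\kappa,\quad \E_2D_2=\mu .
\end{equation}

\begin{assumption}\label{as:1}
The numbers $\sigma,\beta,\kappa,\mu>0$ solve \eqref{eq:scalar}. The maps
$\eta(\cdot;\lambda/\mu)$ and $g_{\rm out}(\cdot,\kappa)$ are $C^1$ on open
sets whose complements have Lebesgue measure zero.
\end{assumption}

\begin{assumption}\label{as:2}
$\chi:=\E_1[D_1^2]\,\E_2[D_2^2]<1$.
\end{assumption}

By \eqref{eq:scalar}, $0<\chi\le1$ always. Equality holds only if both $\mu D_1$
and $\kappa D_2$ take values in $\{0,1\}$, as they do for linear programs.
Thus Assumption~\ref{as:2} only asks for some curvature in one of $\ell,f$.

Our criterion involves the matrices
\begin{equation}\label{eq:M}
 M_i=\begin{pmatrix}
 \E_i[D_iZV_i]&\E_i[D_iV_i^2]\\
 \E_i[D_i(1-Z^2)]&-\E_i[D_iZV_i]
 \end{pmatrix}.
\end{equation}
Let $M=M_1M_2$, and let $\rho$ be its spectral radius.

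To interpret $M$, solve \eqref{eq:scalar} itself by substitution. Compute
$(\beta,\mu)$ from $(\sigma,\kappa)$ by $\beta^2=\E\varphi_2^2$ and
$\sigma\mu=\E[Z\varphi_2]$, and then reverse the roles of the channels. Since
$d\varphi_2=D_2(Z\,d\sigma-\varphi_2\,d\kappa)$, the matrix $M_2$ maps
$(d\sigma,-\beta\,d\kappa)$ to $(d\beta,-\sigma\,d\mu)$, and $M_1$ maps back.
So $M$ is the Jacobian of scalar substitution.

\begin{lemma}\label{lem:eig}
Under Assumptions~\ref{as:1} and \ref{as:2}, every eigenvalue of $M$ lies in
the open unit disc or in $(-\infty,-1]$. Hence $\det(I-M)>0$, and $\rho<1$ if
and only if $\det(I+M)>0$ and $\tr M>-2$.
\end{lemma}

\subsection{AMP Analysis}
On $\R^N=\R^n\oplus\R^m$, whose summands we call sides $1$ and $2$, set
\[
 K=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix},\qquad
 B=\begin{pmatrix}\mu I&0\\0&\kappa I\end{pmatrix}.
\]
Put $q^{2t}=(x^t-x_0,0)$ and $q^{2t-1}=(0,u^t)$. The optimality conditions of
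the proximal maps turn \eqref{eq:iter} into
\begin{equation}\label{eq:half}
\begin{aligned}
 q^{j+1}&=\varphi(\zeta^{j+1}),\\
 \zeta^{j+1}&=Kq^j+Bq^{j-1}+\epsilon_j(q^{j-1}-q^{j+1}),
\end{aligned}
\end{equation}
where $\epsilon_{2t}=\kappa_t-\kappa$ and $\epsilon_{2t+1}=\mu_t-\mu$. The map
$\varphi$ applies $\varphi_1$ or $\varphi_2$ coordinatewise on the side given
by the parity of the index, with $x_0,w$ in place of $X_0,W$.

The \emph{reference orbit} $(\bar q^j,\bar\zeta^j)$ has $\epsilon_j=0$,
$\bar q^{-1}=0$ and $\bar q^0=\varphi(\bar\zeta^0)$, where
$\bar\zeta^0=(\beta h,0)$ and $h$ is an independent standard Gaussian vector.
State evolution takes the following form for it.

\begin{theorem}[State evolution \cite{BMN}]\label{thm:se}
For any fixed number of steps, the empirical laws of the rows of
$(x_0,\bar\zeta^0,\bar\zeta^2,\dots)$ and of
$(w,\bar\zeta^1,\bar\zeta^3,\dots)$ converge in probability, in the
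$2$-Wasserstein distance, to the laws of $(X_0,Z^0,Z^2,\dots)$ and
$(W,Z^1,Z^3,\dots)$. The $Z^j$ are centered, jointly Gaussian and independent
of $X_0,W$, with variance $\beta^2$ for even $j$ and $\sigma^2$ for odd $j$.
The variable $Z^0$ is independent of the others, and for $j,k$ on side $i$,
\[
 \E[Z^{j+1}Z^{k+1}]=\E_i[\varphi_i(Z^j)\varphi_i(Z^k)].
\]
\end{theorem}

\section{Main Results}\label{sec:main}
Assumptions~\ref{as:1} and \ref{as:2} hold throughout this section. Given the
solution $s^*$ of \eqref{eq:fp}, an \emph{$\varepsilon$-orbit} is a sequence
generated by \eqref{eq:iter} with $\norm{s^0-s^*}\le\varepsilon\sqrt n$ and
$|\kappa_t-\kappa|,|\mu_t-\mu|\le\varepsilon$ for all $t$. The start and the
coefficients may depend on the data in any way, so the random coefficients of
\cite{MH} are covered. When two orbits are compared, they use the same
coefficients, and $\Delta^t$ denotes their difference.

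\begin{theorem}\label{thm:CH}
There is a constant $C$ with the following properties.

(i) W.h.p., \eqref{eq:fp} has a unique solution $s^*$, and
$\norm{s-s^*}\le C\res(s)$ whenever $\res(s)\le\sqrt n/C$.

(ii) For every $t_0$ there is $\varepsilon>0$ such that, w.h.p., all pairs of
$\varepsilon$-orbits satisfy, for $0\le t\le t_0$,
\begin{multline}\label{eq:CH}
 \norm{\Delta^{t+2}-(\tr M)\Delta^{t+1}+(\det M)\Delta^t}\\
 \le C(t+1)^C\chi^{t/2}\norm{\Delta^0}.
\end{multline}

(iii) On the same event there is a unit vector $v$ such that
$\norm{\Delta^{t_0}}\ge C^{-1}\rho^{t_0}\norm{\Delta^0}$ whenever $\Delta^0$ is
parallel to $v$. \hfill$\square$
\end{theorem}

Because $C$ does not depend on $t_0$, this finite-horizon statement controls
the iteration for all time.

\begin{theorem}\label{thm:dich}
(i) Let $\rho<1$ and $r_*=\max\{\sqrt\chi,\rho\}$. For every $r\in(r_*,1)$
there are $\varepsilon,C>0$ such that, w.h.p., every $\varepsilon$-orbit
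satisfies
\[
 \norm{s^t-s^*}\le Cr^t\norm{s^0-s^*}\qquad\text{for all }t\ge0.
\]
This fails for every $r<r_*$, even with $(\kappa_t,\mu_t)=(\kappa,\mu)$.

(ii) Let $\rho>1$. For every $r\in(1,\rho)$ there are $\varepsilon,C>0$ such
that, w.h.p., some unit vector $v$ has the following property. If two
$\varepsilon$-orbits with $\Delta^0$ parallel to $v$ stay within
$\varepsilon\sqrt n$ of $s^*$ up to time $t$, then
$\norm{\Delta^0}\le C\sqrt n\,r^{-t}$. \hfill$\square$
\end{theorem}

Thus, away from $\rho=1$, substitution in $n+m$ variables is locally
convergent exactly when substitution in the scalar equations is. By
Lemma~\ref{lem:eig}, every unstable mode alternates in sign.

In case (ii), fix the coefficients. By Fubini's theorem, almost every starting
point leaves the ball. Adding independent Gaussian noise of variance
$n^{-100}$ per coordinate to any start causes an exit within $O(\log n)$
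steps w.h.p., although state evolution cannot see such noise. Adaptive
coefficients, such as those of max-sum GAMP, do not help. Indeed, comparison
with the constant orbit $s^*$ shows that from $s^*+av$, for any $a\ne0$, either
the iterate or the coefficients leave their $\varepsilon$-neighborhood.

The scalar problem also supplies a remedy. Let $\mathcal T$ be one step of
\eqref{eq:iter} with coefficients $(\kappa,\mu)$, and set
\[
 \mathcal R_k=
 \frac{\mathcal T^k-(\tr M)\mathcal T^{k-1}+(\det M)\mathcal T^{k-2}}
 {1-\tr M+\det M}.
\]
This runs $k$ steps and takes an affine combination of the last three
iterates, in the manner of Aitken extrapolation. The denominator is positive
by Lemma~\ref{lem:eig}.

\begin{theorem}\label{thm:repair}
For any value of $\rho$ and every $r\in(\sqrt\chi,1)$, there are $k$ and
$\varepsilon>0$ such that, w.h.p., $\mathcal R_k$ fixes $s^*$ and is
$r^k$-Lipschitz on the ball of radius $\varepsilon\sqrt n$ around it.
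\hfill$\square$
\end{theorem}

These balls can be reached in a number of steps that does not grow with $n$.
For example, the Chambolle--Pock method is a proximal point method for
$\mathcal A$ in a fixed metric \cite{HY}. From the origin it attains
$\res\le C\sqrt{n/t}$ in $t$ steps, and Theorem~\ref{thm:CH}(i) then applies.

\section{Specialization to the Squared and Huber Losses}\label{sec:ls}
Let $\ell(r)=r^2/2$. Then $\mu=1/(1+\kappa)$. With $z=u/\mu$ and $b=1-\mu$, the
map $\mathcal T$ becomes
\begin{equation}\label{eq:ls}
\begin{aligned}
 z^{t+1}&=y-Ax^t+bz^t,\\
 x^{t+1}&=\eta(x^t+A^\top z^{t+1};\lambda/\mu).
\end{aligned}
\end{equation}
This is AMP with its Onsager coefficient held at the CGMT value. Put
$\tau=\beta/\mu$, $e=\varphi_1(\beta Z)/\tau$ and $\eta'=\mu D_1$. Then
$\tau^2=\sigma^2+\sigma_w^2$, $b=\E_1\eta'$ and $\chi=\E_1\eta'^2\le b<1$, so
Assumption~\ref{as:2} is automatic. Define
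\[
 \Theta=(1+\E_1[\eta'Ze])^2-\E_1[\eta'(Z^2-1)]\,(1+\E_1[\eta'e^2]).
\]

\begin{theorem}\label{thm:ls}
For the squared loss, under Assumption~\ref{as:1}:

(i) $\rho<1$ if $\Theta>0$, and $\rho>1$ if $\Theta<0$.

(ii) If $\delta\ge1$, then $\rho<1$ for every regularizer, signal law and
noise law.

(iii) If $\delta\ge3+2\sqrt2$, then w.h.p.\ \eqref{eq:ls} converges to the
solution from every starting point. If $\delta<3+2\sqrt2$ and $\sigma_w>0$,
then for the LASSO with large $\lambda$ it has unbounded orbits w.h.p.
\hfill$\square$
\end{theorem}

Part (ii) extends neither to all $\delta$ nor to all losses.

\begin{proposition}\label{prop:ex}
Both assumptions hold and $\rho>1$ in these cases:

(i) the LASSO with $\delta\le1/100$, $0<\lambda\le\sigma_w$ and any signal law;

(ii) unregularized Huber regression with threshold one and $W$ uniform on
$\{\pm w_0\}$, for every large $w_0$ and a suitable $\delta=\delta(w_0)$, where
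$\delta(w_0)\to\infty$ as $w_0\to\infty$.
\end{proposition}

We leave open the plain iteration at $\rho=1$, the case $\chi=1$, the fate of
orbits after they leave the ball, and the best constant in
Theorem~\ref{thm:ls}(ii).

\onecolumn
\appendices
\section{Proofs for General Output Losses}
The argument has six stages. Appendix~\ref{a:eig} proves Lemma~\ref{lem:eig}.
Appendix~\ref{a:cond} splits $K$ into a part revealed by the reference orbit and
an independent part, which is analyzed in Appendix~\ref{a:free}.
Appendix~\ref{a:diff} proves \eqref{eq:CH} around the end of the reference
orbit, and Appendix~\ref{a:loc} shows that $s^*$ lies there. Finally,
Appendix~\ref{a:dyn} derives Theorems~\ref{thm:dich} and \ref{thm:repair}. We
always work on the event $\norm A\le C$.

\subsection{Proof of Lemma~\ref{lem:eig}}\label{a:eig}
Write $B_1=\mu$ and $B_2=\kappa$, so that $0\le B_iD_i\le1$ and
$\E_iD_i=B_{i'}$. Suppose that $\omega^2$ is an eigenvalue with $|\omega|\ge1$
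and $\operatorname{Re}\omega\ne0$. There are nonzero $(c_i,d_i)\in\mathbb C^2$
with $M_i(c_i,d_i)^\top=\omega(c_{i'},d_{i'})^\top$ for $i=1,2$. With
$H_i=c_iZ+d_iV_i$ and $p_i=D_iH_i$, this says
\begin{equation}\label{eq:eigen}
 \E_i[V_ip_i]=\omega c_{i'},\qquad \E_i[Zp_i]=B_{i'}c_i-\omega d_{i'} .
\end{equation}
Therefore
\[
 \sum_i\E_i[D_i|H_i|^2]=\sum_iB_i|c_{i'}|^2
 +\omega\sum_i(\bar d_{i'}c_i-\bar c_id_{i'}).
\]
The last sum is imaginary and its product with $\omega$ is real, so it
vanishes. On the other hand, by Cauchy--Schwarz,
\[
 \sum_i\E_i[D_i|H_i|^2]\ge\sum_iB_i\E_i|p_i|^2\ge|\omega|^2\sum_iB_i|c_{i'}|^2 .
\]
Both inequalities are thus equalities, which gives $p_i=\omega c_{i'}V_i$ and
$(1-B_iD_i)p_i=0$ almost surely. If $c_1=c_2=0$, then \eqref{eq:eigen} forces
$d_1=d_2=0$. So, by symmetry, we may assume $c_2\neq0$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero
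set. Hence $D_1=0$ where $V_1=0$, while $\mu D_1=1$ where $V_1\ne0$. If
$c_1\ne0$, the same argument gives $\kappa D_2\in\{0,1\}$. If $c_1=0$, then
$D_2H_2=0$, and \eqref{eq:eigen} with Stein's identity gives
$d_2=-c_2\beta\kappa/\sigma$. Then $dH_2/dZ=c_2(1-\kappa D_2)$, and again
$\kappa D_2\in\{0,1\}$. In both cases $\chi=1$, a contradiction. The remaining
assertions follow by considering real and conjugate pairs of eigenvalues.
\hfill$\square$

\subsection{Conditioning on the Reference Orbit}\label{a:cond}
Fix a large even $T$. We write $o_T$ for a number or operator whose norm is
w.h.p.\ below a deterministic bound that tends to zero as $T\to\infty$.
Constants $C$ do not depend on $T$.

\step{An approximate solution.}
Let $\varrho_j$ be the correlation of $Z^j$ and $Z^{j+2}$, so $\varrho_0=0$.
Hermite expansion, conditionally on $X_0$ or $W$, gives
$\varrho_{j+1}=\Phi_i(\varrho_j)$ for $j$ on side $i$. Here $\Phi_i$ is a power
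series with nonnegative coefficients, $\Phi_i(1)=1$,
$\Phi_1'(1)=\beta^2\E_1[D_1^2]/\sigma^2$ and
$\Phi_2'(1)=\sigma^2\E_2[D_2^2]/\beta^2$. By convexity,
\begin{equation}\label{eq:corr}
 0<1-\varrho_{j+2}\le\chi(1-\varrho_j),\qquad
 \frac{1-\varrho_{j+2}}{1-\varrho_j}\longrightarrow\chi .
\end{equation}
Let $\bar s$ be the reference state at time $T/2$. By \eqref{eq:half},
$\mathcal A(\bar s)$ contains
$B(\bar q^{T-2}-\bar q^T)+\bar\zeta^{T-1}-\bar\zeta^{T+1}$. Thus
\begin{equation}\label{eq:res}
 \res(\bar s)=o_T\sqrt n .
\end{equation}
A step of \eqref{eq:iter} with coefficients near $(\kappa,\mu)$ is
$C$-Lipschitz. It moves any $s$ by at most $C\res(s)$, since $s$ becomes a
fixed point when the two proximal inputs are shifted by $O(\res(s))$.

\step{The revealed part of $K$.}
The Gram matrix of $\bar q^0/\sqrt m,\dots,\bar q^T/\sqrt m$ has a nonsingular
limit. Indeed, suppose the $Z^k$ on side $i$ with $k\le j$ have a joint
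density. Differentiating a vanishing combination of the $\varphi_i(Z^k)$ and
using $\E_iD_i>0$ shows that these variables are linearly independent. So the
$Z^{k+1}$ have a joint density, and induction applies.

Let $E$ be the span of $\bar q^0,\dots,\bar q^T$, let $E_0$ be the span of
$\bar q^{T-1},\bar q^T$, and let $E_1=E\cap E_0^\perp$. Let
$\Pi,\Pi_0,\Pi_1$ be the orthogonal projections onto these spaces and
$P=I-\Pi$. They preserve the sides, and so commute with $B$. Define $Y$ by
\[
 Y\bar q^j=\bar\zeta^{j+1}\quad(0\le j\le T),\qquad YP=0 .
\]
Let $D$ be the diagonal matrix of slopes of $\varphi$, taken at $\bar\zeta^T$
on side $1$ and at $\bar\zeta^{T+1}$ on side $2$. Outside the open sets of
Assumption~\ref{as:1}, use a fixed slope attained inside them. Put
$G=\Pi_1DY\Pi_1$, and let $v_1,v_2$ be the unit vectors along
$\bar q^T,\bar q^{T-1}$.

\begin{lemma}\label{lem:cond}
There is a copy $\widetilde K$ of $K$, independent of $x_0,w$ and
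$\bar\zeta^0,\dots,\bar\zeta^{T+1}$, such that the following hold w.h.p.

(i) $K=P\widetilde KP+Y-Y^\top+o_T$ and $\norm Y\le C$.

(ii) $(B-Y^\top DY)\Pi_1=o_T$, $\Pi_0DY\Pi_1=o_T$ and
$\norm{G^2}\le\sqrt\chi+o_T$.

(iii) If $c=\xi_1v_{i'}$, $d=\xi_2v_i$ and $p=D(Yc+d)$, then
$\Pi_0p=\xi_1'v_i$ and $Bc-\Pi_0Y^\top p=\xi_2'v_{i'}$, where
$\xi'=(M_i+o_T)\xi$.

(iv) The restrictions of $Y$ and $\Pi_0$ to any $\nu N$ rows have norm at most
a function of $\nu$ that is independent of $T$ and tends to zero with $\nu$.
\end{lemma}

\step{Proof.}
The reference orbit successively reveals $K\bar q^0,\dots,K\bar q^T$. Gaussian
conditioning \cite{Bolthausen,BM11} gives $PKP=P\widetilde KP$ on an enlarged
probability space. Theorem~\ref{thm:se}, Stein's identity and \eqref{eq:scalar}
give
\[
 \langle\bar\zeta^{k+1},\bar q^j\rangle
 =\langle\bar q^k,B\bar q^{j-1}\rangle+o_p(n),\qquad 0\le j,k\le T .
\]
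Hence $Y^\top\bar q^j=B\bar q^{j-1}+o_p(\sqrt n)$, and \eqref{eq:half} yields
$(K-Y+Y^\top)\Pi=o_p(1)$. The matrix in parentheses is skew-symmetric and
$P(Y-Y^\top)P=0$. This proves the decomposition.

Let $c\in E$ be a unit vector on side $i'$. By Theorem~\ref{thm:se}, the entries
of $\sqrt m\,Yc$ on side $i$ have a standard Gaussian limit in the
$2$-Wasserstein distance. The convergence is uniform in $c$, since $\dim E$ is
fixed. The entries of $\sqrt m\,v_i$ have the limit law of $V_i$. This gives
$\norm Y\le C$ and (iv).

Averages containing $D$ also converge, because the slopes are bounded and
almost surely continuous. If $c\in E_1$, the limit of $\sqrt m\,Yc$ is
uncorrelated with the channel variable $Z^T$ or $Z^{T+1}$ at which $D$ is
evaluated. It is therefore independent of that variable and of $X_0,W$. For
unit $c'\in E$ we obtain
\[
 \langle Yc',DYc\rangle=\E_i[D_i]\langle c',c\rangle+o_p(1),\qquad
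 \norm{DYc}^2=\E_i[D_i^2]+o_p(1).
\]
These give the first and third claims of (ii), as $G$ exchanges the sides.
Finally, $\bar q^T=\varphi(\bar\zeta^T)$ and
$\norm{\bar q^{T-1}-\varphi(\bar\zeta^{T+1})}=o_T\sqrt n$. Independence then gives
the second claim of (ii), and the inner products in (iii) are the entries of
\eqref{eq:M} up to $o_T$. \hfill$\square$

\subsection{The Independent Part of the Matrix}\label{a:free}
Define $U_1=\widetilde K$, $U_2=\widetilde KD\widetilde K+B$ and
$U_{l+1}=\widetilde KDU_l+BDU_{l-1}$ for $l\ge2$. By induction, any sequences with
\begin{equation}\label{eq:free}
 \Gamma^{j+1}=\widetilde K\psi^j+B\psi^{j-1}\quad(j\ge0),\qquad
 \psi^j=D\Gamma^j+b^j\quad(j\ge1)
\end{equation}
satisfy, with the convention $U_0D=I$,
\begin{equation}\label{eq:duhamel}
 \Gamma^j=U_j\psi^0+U_{j-1}DB\psi^{-1}+\sum_{k=1}^{j-1}U_{j-k}b^k .
\end{equation}
Let $\mathcal C_\nu$ be the set of sums of a vector in $E+DE+DYE$ and a vector
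with at most $\nu N$ nonzero entries.

\begin{lemma}\label{lem:free}
There is $C$ such that, for each fixed $l\ge1$, w.h.p.\
$\norm{U_l}\le C(l+1)\chi^{l/4}$. For each $l\ge1$ and $\gamma>0$ there is
$\nu>0$, independent of $T$, such that w.h.p.\
$|\langle v,U_lv'\rangle|\le\gamma\norm v\norm{v'}$ for all
$v,v'\in\mathcal C_\nu$.
\end{lemma}

\step{Proof.}
Condition on the revealed data, and pass to subsequences along which their
empirical laws converge almost surely. Let $I_1,I_2$ project onto the sides.
Write $\widetilde K=\sqrt{N/m}\,(I_1XI_2-I_2XI_1)$ with $X$ a normalized GOE
matrix. The channels have positive densities, so every entry of $D$ lies in the
support of its limit law. Hence $(D,I_1,I_2)$ converges strongly, meaning that
normalized traces and norms of all polynomials converge. Call the limit algebra
$(\mathcal D,\phi)$.

We use strong asymptotic freeness \cite{FSW}: if deterministic matrices converge
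strongly, then together with an independent GOE matrix they converge strongly,
almost surely, and the GOE limit is a free semicircular element. Realize this
element as $S+S^*$ on $\bigoplus_{k\ge1}L^2(\mathcal D)^{\otimes k}$, where
$\mathcal D$ acts on the first factor and $S$ prepends the factor $1$
\cite{Shl}. Then $S^*aS=\phi(a)$ for $a\in\mathcal D$. The limit of
$\widetilde K$ is $R-R^*$, where
\[
 R=\sqrt{1+\delta^{-1}}\,(I_1SI_2-I_2SI_1),\qquad
 R^*aR=\E_2[a]\,I_1+\E_1[a]\,I_2 .
\]
In particular, $R^*DR=B$ by \eqref{eq:scalar}, and $\norm{(DR)^2}^2=\chi$. The
first identity and the recursion show by induction that the limit of $U_l$ is a
sum of $l+1$ words. The $k$th word, $0\le k\le l$, has $k$ letters $R$ followed
by $l-k$ letters $-R^*$, with $D$ between consecutive letters. By the second
identity each word has norm at most $C\chi^{l/4}$. This is the argument of
Haagerup's inequality \cite{Haagerup}, and it proves the first claim.

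Each word has zero trace against $\mathcal D$. This implies
$\norm{\E U_l}\to0$, where the expectation is over $\widetilde K$. To see it,
round $D$ to finitely many values, each of positive limiting frequency on its
side. This changes $\E U_l$ and the limit of $U_l$ by arbitrarily little in norm.
After rounding, orthogonal invariance makes $\E U_l$ block diagonal and scalar
on each level set of each side. The scalars converge to normalized traces of
the limit against these level sets, which are arbitrarily small.

For fixed unit $v,v'$, the function $\langle v,U_lv'\rangle$ of the underlying
standard Gaussians is $C_l/\sqrt n$-Lipschitz on $\{\norm{\widetilde K}\le C\}$.
The complement of this set has exponentially small probability. Gaussian
concentration, applied to a Lipschitz extension, gives
$\mathbb P(|\langle v,U_lv'\rangle|>\gamma/2)\le e^{-n/C_{l,\gamma}}$ for large
$n$. The set $\mathcal C_\nu$ is a union of $\binom N{\lfloor\nu N\rfloor}$
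subspaces of dimension at most $\nu N+3(T+1)$. A union bound over $1/4$-nets of
their unit spheres proves the second claim for small $\nu$. \hfill$\square$

\subsection{The Difference of Two Orbits}\label{a:diff}
We prove Theorem~\ref{thm:CH}(ii)--(iii) with $\bar s$ in place of $s^*$, for an
$\varepsilon$ that works for all large $T$. Let $J=2t_0+4$. Let $p^j$ and
$\dot\zeta^j$, $j\le J$, be the differences of the vectors $q^j$ and $\zeta^j$
of the two orbits, divided by $\norm{\Delta^0}$. Their norms are at most
$C^{j+2}$.

Call a term \emph{negligible} if, for fixed $J$, its norm can be made as small as
we wish, uniformly over the orbits. The parameters are chosen in this order:
$\gamma$ and $\nu$ small, then $\varepsilon$ small, then $T$ large, then $n$
large. We write $\approx$ for equality up to negligible terms. Say that a
sequence \emph{decays} if its $j$th term has norm at most
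$C(j+2)^C\chi^{j/4}$, with $C$ independent of $J$. We write $\simeq$ for
equality up to a decaying sequence. Negligible sequences decay, and so does the
convolution of two decaying sequences.

\step{Step 1: the nonlinearity.}
By \eqref{eq:res} and the two sentences after it, the channels of both orbits
stay within $C_J(\varepsilon+o_T)\sqrt n$ of $\bar\zeta^T$ or
$\bar\zeta^{T+1}$. In each open set of Assumption~\ref{as:1}, take a finite union
of compact intervals with channel probability above $1-\nu/2$. Within some
fixed distance of a point of this union, the slope changes by at most $\gamma$.
By Markov's inequality, for small $\varepsilon$ and large $T$ we get
$|p^j_k-D_{kk}\dot\zeta^j_k|\le\gamma|\dot\zeta^j_k|$ for all $k$ outside a set
$S_j$ of size at most $\nu N$. Hence, for $j\ge1$,
\begin{equation}\label{eq:nonlin}
 p^j\approx D\dot\zeta^j+a^j,\qquad
 \operatorname{supp}a^j\subset S_j,\qquad
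 \norm{a^j}\le C\norm{\dot\zeta^j_{S_j}} .
\end{equation}

\step{Step 2: the independent part.}
Define
\[
 c^j=\Pi p^j,\qquad \psi^j=Pp^j,\qquad d^j=Bc^{j-1}-Y^\top p^j\in E,\qquad
 \Gamma^{j+1}=\widetilde K\psi^j+B\psi^{j-1}.
\]
Equation \eqref{eq:half} and Lemma~\ref{lem:cond}(i) give
\begin{equation}\label{eq:split}
 \dot\zeta^{j+1}\approx P\Gamma^{j+1}+Yc^j+d^j .
\end{equation}
Thus \eqref{eq:free} holds with
\begin{equation}\label{eq:b}
 b^j\approx D(Yc^{j-1}+d^{j-1}-\Pi\Gamma^j)-c^j+a^j\in\mathcal C_\nu .
\end{equation}
Test \eqref{eq:duhamel} against a unit vector of $\mathcal C_\nu$. By
Lemma~\ref{lem:free}, the sum is negligible and the first two terms decay.
Therefore
\begin{equation}\label{eq:test}
 \sup\{|\langle v,\Gamma^j\rangle|:v\in\mathcal C_\nu,\ \norm v=1\}
 \quad\text{decays.}
\end{equation}

\step{Step 3: the revealed part.}
By \eqref{eq:test}, $\Pi\Gamma^j$, $\Pi DP\Gamma^j$ and $Y^\top DP\Gamma^j$ decay.
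By Lemma~\ref{lem:cond}(iv), $Y^\top a^j$ is negligible. So
\eqref{eq:nonlin} and \eqref{eq:split} give
\begin{equation}\label{eq:cd}
 c^{j+1}\simeq\Pi D(Yc^j+d^j)+\Pi a^{j+1},\qquad
 d^{j+1}\simeq(B-Y^\top DY)c^j-Y^\top Dd^j .
\end{equation}
Use subscripts $0,1$ for components in $E_0,E_1$. Lemma~\ref{lem:cond}(ii) gives
$d_1^{j+1}\simeq-G^\top d_1^j$ and shows that $G^j$ decays. Hence $d_1^j$ decays.

Now restrict \eqref{eq:split} to $S_{j+1}$. The terms $Yc^j$ and $d_0^j$ become
negligible by Lemma~\ref{lem:cond}(iv), and the other terms decay. By
\eqref{eq:nonlin}, $a^j$ decays.

If $p^{j+1}$ is on side $i$, write $c_0^j=\xi_1^jv_{i'}$ and
$d_0^j=\xi_2^jv_i$. Lemma~\ref{lem:cond}(ii)--(iii) reduces \eqref{eq:cd} to
\begin{equation}\label{eq:xi}
 \xi^{j+1}\simeq M_i\xi^j,\qquad
 c_1^{j+1}\simeq Gc_1^j+\Pi_1D(Yc_0^j+d_0^j).
\end{equation}

\step{Step 4: filtering.}
For any sequence, write $(Q\xi)^j=\xi^{j+4}-(\tr M)\xi^{j+2}+(\det M)\xi^j$. The
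products $M_1M_2$ and $M_2M_1$ have the same characteristic polynomial, so
$Q\xi$ decays by the Cayley--Hamilton theorem. Thus $Qc_0$ and $Qd$ decay.

Apply $Q$ to the second relation in \eqref{eq:xi}. The initial value of $Qc_1$ is
bounded independently of $J$, and the forcing decays, so $Qc_1$ decays. By
\eqref{eq:b}, $Qb$ decays. The sequences $Q\Gamma,Q\psi,Qb$ again satisfy
\eqref{eq:free}, with bounded initial values. By \eqref{eq:duhamel} and the norm
bound of Lemma~\ref{lem:free}, $Q\Gamma$ and $Q\psi$ decay. Hence
$Qp=Qc+Q\psi$ decays. Its terms $j=2t-1$ and $j=2t$ give \eqref{eq:CH}.

\step{Step 5: the lower bound.}
Assume $\rho>0$, since otherwise there is nothing to prove. Choose a unit
$\xi\in\R^2$ with
\[
 \norm{M^{t_0}M_1\xi}=\norm{M^{t_0}M_1}\ge\rho^{t_0+1}/\norm{M_2}.
\]
Let $\Delta^0$ be a multiple of the vector with components
\[
 p^{-1}=\xi_1v_2,\qquad p^0=D(\xi_1Yv_2+\xi_2v_1),
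\]
and divide all differences by that multiple. This vector has norm at most $C$.
Now $\psi^{-1}=0$ and $\psi^0\in\mathcal C_\nu$, so the supremum in
\eqref{eq:test} is negligible. By Lemma~\ref{lem:cond}, $d_1^0\approx0$ and
$\xi^0\approx M_1\xi$. Step 3 therefore holds with $\approx$ in place of
$\simeq$, and $\xi^{2t_0}\approx M^{t_0}M_1\xi$. Since
$\norm{\xi^{j}}\le C(\norm{p^j}+\norm{p^{j-1}})$, part (iii) follows.

\subsection{Locating the Solution and Proof of Theorem~\ref{thm:CH}}\label{a:loc}
Take $s,s'$ within $\varepsilon\sqrt n$ of $\bar s$. Their orbits under
$\mathcal T$ satisfy $\norm{\Delta^t-\Delta^0}\le C_t(\res(s)+\res(s'))$. Use
\eqref{eq:CH} at a time $t_0$ for which
$C(t_0+1)^C\chi^{t_0/2}\le\frac12\det(I-M)$. We obtain
$\varepsilon_0,C_0>0$, independent of $T$, such that
\begin{equation}\label{eq:eb}
 \norm{s-s'}\le C_0(\res(s)+\res(s'))\qquad\text{whenever }
 \norm{s-\bar s},\norm{s'-\bar s}\le\varepsilon_0\sqrt n .
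\end{equation}
For $s$ with finite residual, the resolvent path
$s_\theta=(I+\theta\mathcal A)^{-1}s$, $\theta\ge0$, is continuous and starts at
$s$. It satisfies $(s-s_\theta)/\theta\in\mathcal A(s_\theta)$ and
$\norm{s-s_\theta}/\theta\le\res(s)$ \cite[Ch.~II]{Brezis}.

Start the path at $\bar s$. By \eqref{eq:res}, \eqref{eq:eb} and continuity, it
stays within $o_T\sqrt n$ of $\bar s$. Its residual then tends to zero as
$\theta\to\infty$, so any limit point $s^*$ is a zero of $\mathcal A$. The zero
set is convex, so \eqref{eq:eb} gives uniqueness. Since
$\norm{s^*-\bar s}=o_T\sqrt n$, halving $\varepsilon$ and taking $T$ large moves
the center in Appendix~\ref{a:diff} to $s^*$. This proves (ii) and (iii).

Finally, let $\res(s)\le\varepsilon_0\sqrt n/(4C_0)$. The path from $s$ is bounded,
because resolvents are nonexpansive and fix $s^*$. It therefore converges to
$s^*$. By \eqref{eq:eb} it cannot meet the sphere of radius
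$\varepsilon_0\sqrt n/2$ around $s^*$. So $s$ lies inside that sphere, and
\eqref{eq:eb} proves (i). \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:dich} and \ref{thm:repair}}\label{a:dyn}
\step{The stable case.}
Solving the recurrence \eqref{eq:CH} gives
$\norm{\Delta^t}\le C(t+1)^Cr_*^t\norm{\Delta^0}$ for $t\le t_0$, with $C$
independent of $t_0$. Choose $t_0$ so that the factor at $t_0$ is at most
$r^{t_0}$. Compare with the constant orbit $s^*$, and repeat on successive blocks
of $t_0$ steps.

Conversely, suppose the stated bound holds for some $r$.
Theorem~\ref{thm:CH}(iii), with $t_0$ arbitrarily large, forces $r\ge\rho$. The
reference orbit enters the ball at a fixed time. By \eqref{eq:corr}, the limiting
normalized lengths of its steps are $\chi^{t/2+o(t)}$. This forces
$r\ge\sqrt\chi$.

\step{The unstable case.}
Put $X_k=(\Delta^{k+1},\Delta^k)$, and let $\Lambda$ be the companion matrix of
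the characteristic polynomial of $M$. Split $X=X^++X^-$, where $X^+$ corresponds
to the eigenvalues of modulus $\rho$. It suffices to treat $r$ close to $\rho$.
In an adapted Euclidean norm we then have
$\norm{\Lambda X^+}\ge r_+\norm{X^+}$ and $\norm{\Lambda X^-}\le r_-\norm{X^-}$,
with $1<r_-<r<r_+<\rho$.

Let $\gamma_0=C(t_0+1)^C\chi^{t_0/2}$. Applying \eqref{eq:CH} from time $0$ or
from time $k-t_0$ gives
\[
 \norm{X_{k+1}-\Lambda X_k}\le
 \begin{cases}
 C\norm{\Delta^0},&k\le t_0,\\
 \gamma_0\norm{\Delta^{k-t_0}},&t_0\le k\le t .
 \end{cases}
\]
The first bound yields $\norm{X^-_{t_0}}\le Cr_-^{t_0}\norm{\Delta^0}$ and
$\max_{l\le t_0}\norm{X_l}\le Ct_0\rho^{t_0}\norm{\Delta^0}$.
Theorem~\ref{thm:CH}(iii) gives
$\norm{X_{t_0}}\ge C^{-1}\rho^{t_0}\norm{\Delta^0}$. So for large $t_0$, at
$k=t_0$,
\begin{equation}\label{eq:cone}
 \norm{X_k^-}\le\norm{X_k^+},\qquad
 \max_{l\le k}\norm{X_l}\le Ct_0\norm{X_k^+}.
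\end{equation}
Whenever \eqref{eq:cone} holds, the error in the next step is at most
$Ct_0\gamma_0\norm{X_k^+}$. For large $t_0$ this factor is below
$\min\{r_+-r,r-r_-\}$. Then
$\norm{X_{k+1}^+}\ge r\norm{X_k^+}\ge\norm{X_{k+1}^-}$, and \eqref{eq:cone}
persists. For $t\ge t_0$ we conclude that
\[
 C^{-1}r^t\norm{\Delta^0}\le\norm{X_t}\le C\norm{\Delta^t}\le C\sqrt n .
\]
Enlarging $C$ covers $t<t_0$.

\step{The extrapolation.}
The weights in $\mathcal R_k$ sum to one, so it fixes $s^*$. By \eqref{eq:CH} at
$t=k-2$, its Lipschitz constant on the ball is at most
$Ck^C\chi^{(k-2)/2}/\det(I-M)$. This is below $r^k$ for large $k$.
\hfill$\square$

\section{Proofs for the Squared and Huber Losses}
We first compute $M$ and prove the local statements of Theorem~\ref{thm:ls}. A
deterministic Lyapunov function then gives the global statement. The examples
come last.

\subsection{Proof of Theorem~\ref{thm:ls}(i)--(ii)}
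Put $\mathsf a=\E_1[\eta'Ze]$, $\mathsf p=\E_1[\eta'e^2]$ and
$\mathsf q=\E_1[\eta'(Z^2-1)]$. Note that
$\mathsf p\le\E_1e^2=\sigma^2/\tau^2\le1$. From \eqref{eq:M},
\begin{equation}\label{eq:Mls}
 M_1=\frac1\mu\begin{pmatrix}
 \mathsf a\tau/\sigma&\mathsf p\tau^2/\sigma^2\\
 -\mathsf q&-\mathsf a\tau/\sigma\end{pmatrix},\qquad
 M_2=\mu\begin{pmatrix}\sigma/\tau&1\\0&-\sigma/\tau\end{pmatrix}.
\end{equation}
Hence $\tr M=2\mathsf a-\mathsf q$, $\det M=\mathsf a^2-\mathsf p\mathsf q$ and
$\det(I+M)=\Theta$. Cauchy--Schwarz gives
$\mathsf a^2\le(\mathsf q+b)\mathsf p$, so $\det M\le b\mathsf p<1$. At most one
eigenvalue can therefore lie in $(-\infty,-1]$, and Lemma~\ref{lem:eig} gives (i).

For (ii), use $(1+\mathsf a)^2/(1+\mathsf p)\ge1+\mathsf a-(1+\mathsf p)/4$. It
suffices to show that $\mathsf q-\mathsf a+\mathsf p/4<3/4$. Put $U=Z-e/2$. Since
$\E_1[Ze]=b$,
\[
 \mathsf q-\mathsf a+\tfrac14\mathsf p=\E_1[\eta'(U^2-1)]
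 =\tfrac14\E_1e^2-b+\E_1[(1-\eta')(1-U^2)].
\]
Fix $X_0$. Then $dU/dZ=1-\eta'/2\ge1-\eta'$. So the function
$(1-\eta')\mathbf 1\{|U|<t\}$ of $Z$ takes values in $[0,1]$ and has Lebesgue
integral at most $2t$. Its Gaussian integral is thus at most $\mathbb P(|Z|<t)$.
Integrating against $2t\,dt$ on $[0,1]$ gives
\[
 \E[(1-\eta')(1-U^2)_+]\le\E(1-Z^2)_+=2\phi_{\mathcal N}(1)<\tfrac12,
\]
where $\phi_{\mathcal N}$ is the standard normal density. For $\delta\ge1$ the
total is below $1/4+1/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ls}(iii)}
Recall that $\norm A^2\to(1+\delta^{-1/2})^2$ in probability. This limit is at
most $2$ exactly when $\delta\ge3+2\sqrt2$.

\step{Convergence.}
Here $0<b\le1/\delta<0.18$. W.h.p.\ $A$ is injective and $\norm A^2<2(1+b)$. Put
$d_t=x^t-x^*$ and $p_t=z^{t+1}-z^*$, so that $Ad_t=bp_{t-1}-p_t$. Monotonicity
of $\partial F$ gives $\langle d_{t+1}-d_t-A^\top p_t,d_{t+1}\rangle\le0$, that is,
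\begin{equation}\label{eq:mono}
 \norm{d_{t+1}}^2-\norm{d_t}^2+\norm{d_{t+1}-d_t}^2
 +2\langle p_t,p_{t+1}-bp_t\rangle\le0 .
\end{equation}
We use a storage function of the kind suggested by the circle criterion
\cite{LRP}. Let
\[
 S_t=b(3+b)\bigl(\norm{p_t}^2+2\langle p_t,p_{t-1}\rangle\bigr)
 +b(1-b)\norm{p_{t-1}}^2 .
\]
Expanding both sides verifies
\begin{multline*}
 \norm{p_{t+1}-(1+b)p_t+bp_{t-1}}^2+4(1+b)\langle p_t,p_{t+1}-bp_t\rangle\\
 =S_{t+1}-S_t+(1-4b-b^2)\norm{p_{t+1}+p_t}^2+b\norm{p_{t+1}+2p_t+p_{t-1}}^2 .
\end{multline*}
The first term is $\norm{A(d_{t+1}-d_t)}^2$, and $1-4b-b^2>0$. Multiply
\eqref{eq:mono} by $2(1+b)$ and set $\mathcal V_t=2(1+b)\norm{d_t}^2+S_t$. Then
\[
 \mathcal V_t-\mathcal V_{t+1}\ge
 \bigl(2(1+b)-\norm A^2\bigr)\norm{d_{t+1}-d_t}^2
 +b\norm{p_{t+1}+2p_t+p_{t-1}}^2 .
\]
Moreover, since $b(2+b)^2<1$,
\[
 \mathcal V_t\ge\norm{Ad_t}^2+S_t
 =(1+3b+b^2)\norm{p_t}^2+2b(2+b)\langle p_t,p_{t-1}\rangle+b\norm{p_{t-1}}^2\ge0 .
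\]
Hence $d_{t+1}-d_t\to0$ and $p_{t+1}+2p_t+p_{t-1}\to0$. The first limit and
$b<1$ give $p_{t+1}-p_t\to0$. Thus $p_t\to0$, so $Ad_t\to0$ and $d_t\to0$.

\step{Divergence.}
For the LASSO with $\sigma_w>0$, \eqref{eq:scalar} has a positive solution for
every $\lambda>0$, and $\alpha:=\lambda/\beta\to\infty$ as $\lambda\to\infty$
\cite[Props.~1.3--1.4]{BM12}. Since $\tau\ge\sigma_w$,
\begin{equation}\label{eq:blasso}
 b=\delta^{-1}\mathbb P(|X_0/\tau+Z|>\alpha)
\end{equation}
tends to zero. So $\norm A^2>2(1+b)$ w.h.p.\ when $\delta<3+2\sqrt2$ and
$\lambda$ is large. Soft thresholding differs from the identity by a bounded
map, so \eqref{eq:ls} is a bounded perturbation of a linear recursion. The
eigenvalues of that recursion include the roots of
$\omega^2-(1+b-\norm A^2)\omega+b$, and one root satisfies $\omega<-1$. Pairing
the state with a left eigenvector gives $\pi_{t+1}=\omega\pi_t+O(1)$. This
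sequence is unbounded when $|\pi_0|$ is large. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ex}}
\step{The LASSO.}
Here $|Z-e|=\alpha$ on $\{\eta'=1\}$. With $\mathsf c=\E_1[\eta'(Z-e)e]$ we have
$\mathsf a=\mathsf c+\mathsf p$,
$\mathsf q=\alpha^2b+2\mathsf c+\mathsf p-b$ and
$\mathsf c^2\le\alpha^2b\mathsf p$. Therefore
\[
 \Theta=(1+\mathsf p)(1+b-\alpha^2b)+\mathsf c^2\le2-(\alpha^2-2)b .
\]
By \eqref{eq:blasso}, $\mathbb P(|Z|>\alpha)\le\delta b<1/100$, so $\alpha>2.5$.
Also $1-b=\lambda/(\alpha\tau)<0.4$. Hence $\Theta<2-4.25\cdot0.6<0$.

\step{Huber regression.}
Take $f=0$ and $\kappa=1$, so that $g_{\rm out}(a,1)$ is $a/2$ clipped to
$[-1,1]$. Given $\sigma$, define $\mu=\frac12\mathbb P(|W+\sigma Z|<2)$ and
$\beta^2=\E\varphi_2(\sigma Z)^2\le1$. The remaining equations in
\eqref{eq:scalar} are $\delta=1/\mu$ and $\sigma^2\mu=\beta^2$. The last one has a
root, since $\sigma^2\mu-\beta^2$ tends to $-1$ as $\sigma\to0$ and to $+\infty$
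as $\sigma\to\infty$. Take such a root and set $\delta=1/\mu$. Then $\chi=1/2$.

Let $w_0\to\infty$. If $w_0/\sigma$ were bounded along a subsequence, then
$\mu\ge1/(C\sigma)$ and $\sigma^2\mu\to\infty$, which is impossible. So
$w_0/\sigma\to\infty$, $\delta\to\infty$ and $\beta\to1$. Let $\widetilde\E$
denote expectation given $|W+\sigma Z|<2$. The computation \eqref{eq:Mls}, with
the sides exchanged, gives
$\det(I+M)=(1+\mathsf a)^2-\mathsf q(1+\mathsf p)$, where now
\[
 \mathsf a=\delta^{-1/2}\widetilde\E[ZV_2],\qquad
 \mathsf p=\delta^{-1}\widetilde\E V_2^2,\qquad
 \mathsf q=\widetilde\E Z^2-1\ge(w_0-2)^2/\sigma^2-1\to\infty .
\]
Since $|V_2|\le1/\beta$, we have
$\mathsf a^2\le(\mathsf q+1)/(\delta\beta^2)=o(\mathsf q)$. Thus $\det(I+M)<0$
for large $w_0$, and $M$ has an eigenvalue below $-1$. \hfill$\square$

\end{document}
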